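# Optimal sampling and change-set detection in Gaussian random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary Gaussian field on $[0,1]^d$, $d\ge2$, is observed without measurement error at $N$ sites chosen in advance. Its spectral density is comparable to a Matérn density of smoothness $\nu$. We ask how small a jump in the mean can be detected across the boundary of an unknown set. The set and its complement are assumed to be macroscopic, and a macroscopic piece of the boundary has Hölder smoothness $\alpha>1$. We determine the minimax rate over all tests and all choices of sites. It is exact up to constants, except for at most one value of $\nu$, where we obtain the exponent. Line transects are optimal when $\nu\ge1/2$. For rougher fields, belt transects whose width is tuned to $\alpha$ are optimal, except in a small parameter region with $d\ge3$ where the regular grid is. In the plane the grid always loses a power of $N$. One design and one test attain the rate without knowing the covariance, given bounds on the constants in the spectral assumption.

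## 1. Introduction

Soil properties, pollutant concentrations and similar spatial variables are often modelled by a Gaussian field whose mean jumps across the boundary of an unknown region, the *change set*. An investigator who wants to know whether such a region exists must decide where to sample and how to test.

Keshavarz, Scott and Nguyen [10] studied the one dimensional problem under fixed domain asymptotics. They showed that the generalized likelihood ratio test detects a jump of order $n^{-\nu}\sqrt{\log n}$ from $n$ equally spaced samples, and that this is nearly optimal for rational spectral densities. They left open the minimax theory of change-set detection in higher dimensions, and predicted that the geometry of the set would matter.

The higher dimensional problem has a further ingredient. Differences between nearby observations have small variance, so concentrating the sites makes each boundary crossing easier to see. Spreading them out produces more crossings, but these can be pooled only to the extent that the boundary is predictable. The detection limit therefore depends on the design, and we optimize over designs as well as tests.

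Put
$$
\kappa=(d-1)\Big(1-\frac1\alpha\Big),\qquad \nu_c=\frac12-\frac{d(1+\kappa)}{4(d-1-\kappa)} .
$$
Under the assumptions of Section 2, the smallest detectable jump has the following order.

| Smoothness of the field | Minimax rate | An optimal design |
|---|---|---|
| $\nu\ge 1/2$ | $\rho_N^{\rm line}=N^{-\nu}\sqrt{\log N}$ | line transects |
| $\nu_c<\nu<1/2$ | $\rho_N^{\rm belt}=(\log N/N)^{\frac{2\nu+\kappa}{2+2\kappa}}$ | belt transects |
| $0<\nu<\nu_c$ | $\rho_N^{\rm grid}=N^{-\frac{4\nu+d-2}{4d}}$ | regular grid |

The last row is empty when $d=2$. We write $\rho_N$ for the minimum of the three rates. In each row it has the order shown.

**Previous works.** Bibinger and Sonntag [4] test for jumps in one dimensional fractional processes with unknown Hurst exponent. Gabriel, Allard and Bacro [7] test for zones of abrupt change in a Gaussian field using kriged gradients. Transects have long been used to locate soil boundaries [16]. We know of no earlier minimax result over designs for the present problem.

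Boundary estimation is treated in [13] for independent noise and in [15] for a stochastic heat equation. The closest testing result is that of Arias-Castro, Candès and Durand [1]. In independent noise they find, up to a logarithmic factor, the detection rate for a thin band around a curve of smoothness $\alpha\ge2$. They note that they cannot extend their lower bound to surfaces. Our belt test uses their idea of scanning over a net.

Our lower bounds use the second moment method [8]. Priors that are unpredictable at every scale go back to [3], and were applied to path detection in [2]; see also [5]. The argument for $\nu\ge1/2$ is suggested by Chentsov's representation of Lévy's Brownian motion [6]. One step of Appendix C is in the spirit of Khasminskii's lemma [11].

**Overview of main results.**

1. We give one design and one test that detect jumps of order $\rho_N$, without knowing the variance, the smoothness or the form of the covariance (Theorem 3.1).
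2. For $\nu\ne\nu_c$, no design and no test improve on this by more than a constant, even when the covariance is known (Theorem 4.1). This is the main result.
3. For comparison, we find the rate on the regular grid when $\alpha\ne2-2/d$ (Theorem 4.2). The grid is polynomially suboptimal whenever $\nu>\nu_c$.

**Structure of the paper.** Section 2 describes the model, the designs and the tests. Sections 3 and 4 state the upper and lower bounds, and Section 5 lists open questions. Appendix A proves the theorems and Appendix B contains auxiliary results. Appendix C proves the main technical estimate, an exponential moment bound for the overlap of two random hypersurfaces.

**Notation.** We set $m=d-1$ and $s=\nu+d/2$, and write points as $z=(x,y)\in\mathbb R^m\times\mathbb R$. Cubes are parallel to the axes. The space $C^\alpha$ consists of functions whose derivatives of order $\lceil\alpha\rceil-1$ are Hölder with exponent $\alpha-\lceil\alpha\rceil+1$. The Sobolev spaces are $H^{\pm s}$, hats denote Fourier transforms, and $\preceq$ is the positive semidefinite order. Constants $c,C$ may change from line to line. They never depend on $N$, the design or the change set.

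## 2. Problem formulation and detection algorithms

### 2.1 Gaussian field model in the fixed domain setting

A *design* is a set of at most $N$ sites in $\mathcal D=[0,1]^d$. At each site we observe
$$
X(z)=\mu_0+b\,\mathbf 1_A(z)+G(z).
$$
Here $\mu_0\in\mathbb R$ is unknown, and $G$ is a centered stationary Gaussian field with spectral density $\hat K$. We denote the covariance matrix of the observations by $\Sigma$.

**Assumption 2.1.** For a given $M\ge1$, there are $\sigma>0$ and $\nu\in[1/M,M]$ such that
$$
M^{-1}\sigma^2\le \hat K(\omega)(1+|\omega|^2)^{\nu+d/2}\le M\sigma^2,\qquad\omega\in\mathbb R^d .
$$

Every Matérn covariance satisfies this for some $M$.

### 2.2 Change sets and risk

Fix $r\in(0,1/4]$, $L>0$ and $\alpha>1$.

**Definition 2.1.** The class $\mathcal A_0$ consists of the sets $A\subset\mathcal D$ such that both $A$ and $\mathcal D\setminus A$ contain a cube of side $r$.

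A set $A\in\mathcal A_0$ belongs to $\mathcal A_\alpha$ if, after permuting and reflecting coordinates, it coincides with $\{y\le f(x)\}$ in some box $Q\times I\subset\mathcal D$. Here $Q$ is a cube of side $r$, the values of $f$ lie in the interval $I$ at distance at least $r$ from its endpoints, and $\|f-f_0\|_{C^\alpha(Q)}\le L$ for some constant $f_0$.

Thus only one piece of the boundary needs to be smooth. The risk of a test $T\in\{0,1\}$ at jump size $b_0$ is
$$
\varphi_N(T,b_0)=\sup_{\mu_0}\mathbb P_{b=0}(T=1)+\sup_{\mu_0,\ A\in\mathcal A_\alpha,\ |b|\ge b_0}\mathbb P_{A,b}(T=0).
$$

### 2.3 Designs and detection procedures

Identify $z\in\{1,\dots,n\}^d$ with the site $z/n$, and let $k=\lfloor rn/4\rfloor$. Let $\mathcal T(n,\ell)$ be the set of lattice points with at least $d-1$ coordinates in $\{1,\dots,\ell\}+k\mathbb Z$. It is a union of boundedly many *belts*, which are tubes of width at most $\ell$ crossing the cube. It has at most $Cn\ell^m$ points.

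Fix an integer $p>M+d/2$, and let $\nabla_i$ be the forward difference in direction $i$. We estimate the local scale by higher order quadratic variations, as in [9]. Cut each line of $\mathcal T(n,1)$ into consecutive segments of $k$ points, discarding the remainder. Average the squared $p$th differences of $X$ within each segment, and let $\hat v$ be the smallest of these averages.

The constants $C_1,C_2,C_3$ below are taken sufficiently large.

*Line test.* Use $\mathcal T(n,1)$. Reject if some $p$th difference along one of its lines exceeds $C_1\sqrt{\hat v\log n}$ in absolute value.

*Belt test.* Use $\mathcal T(n,\ell)$ with $\ell=\lceil n^{1-1/\alpha}(\log n)^{1/m}\rceil$. In a belt of full width, let $y$ be the coordinate along the belt and let $x$ range over its cross-section. Put
$$
E(x,y)=\frac1{(p-1)!}\sum_{|j|\le p+3}j^{p-1}\,\nabla_y^pX(x,y+j).
$$
Let $\mathcal H_n$ be the family of polynomially many templates from Lemma B.3. Reject if, for some belt and some $g\in\mathcal H_n$ for which the sum is defined,
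$$
\ell^{-m/2}\Big|\sum_xE(x,g(x))\Big|\ge C_2\sqrt{\hat v\log n}.
$$

*Grid test.* Use the full lattice. Let $\mathcal B$ be the family of translates of $\{1,\dots,2k\}^d$ by $k\mathbb Z^d$ that lie in the lattice. For $B\in\mathcal B$, let $V_B$ be the sum of $(\nabla_i^pX)^2$ over all directions and all stencils inside $B$. Reject if
$$
\max_B V_B\ge(1+C_3n^{-d/2})\min_BV_B .
$$

Give each procedure $N/3$ sites, choosing its own $n$ as large as this allows. The *combined design* is the union of the three designs. The *combined test* $T^\star$ rejects when any of the three tests does.

## 3. Detection rate of the combined test

**Theorem 3.1.** Let $d\ge2$, $\alpha>1$ and $\delta\in(0,1)$. There are constants $C_1,C_2,C_3,C,N_0$, depending only on $d,\alpha,r,L,M,\delta$, such that for every covariance satisfying Assumption 2.1 and every $N\ge N_0$,
$$
\varphi_N(T^\star,C\sigma\rho_N)\le\delta .
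$$

**Remark 3.1.** Neither the design nor the test uses $\sigma$, $\nu$ or $\hat K$. The proof also shows that the line and grid tests attain their respective rates on the larger class $\mathcal A_0$.

## 4. Minimax lower bound on detection rate

### 4.1 Lower bound for arbitrary designs

**Theorem 4.1.** Let $d\ge2$, $\alpha>1$ and $\delta\in(0,1)$. Suppose that Assumption 2.1 holds with $\nu\neq\nu_c$. There are $c>0$ and $N_0$ such that, for every $N\ge N_0$, every design and every test $T$,
$$
\varphi_N(T,c\,\sigma\rho_N)\ge\delta .
$$
The design and the test may depend on the covariance. If $\nu=\nu_c$, the same holds with $N^{-\epsilon}\rho_N$ in place of $\rho_N$, for each $\epsilon>0$.

**Remark 4.1.** For $\nu\ge1/2$ the proof uses only half-spaces. By Remark 3.1, flat boundaries and arbitrary sets in $\mathcal A_0$ then have the same rate. Once the design is optimized, boundary smoothness matters only for fields rougher than those with exponential covariance.

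### 4.2 Lower bound for the regular grid

**Theorem 4.2.** Let $d\ge2$, $\alpha>1$, $\alpha\ne2-2/d$ and $\delta\in(0,1)$, and suppose that Assumption 2.1 holds. Consider the regular grid with $N=n^d$ sites, and put
$$
\tilde\rho_N=\min\{N^{-(2\nu+\kappa)/(2d)},\ \rho_N^{\rm grid}\}.
$$
There are $c,C>0$ such that, for large $N$, some test has $\varphi_N(T,C\sigma\tilde\rho_N)\le\delta$, and every test has $\varphi_N(T,c\,\sigma\tilde\rho_N)\ge\delta$.

**Remark 4.2.** Since $1+\kappa<d$, the grid loses a power of $N$ whenever $\nu>\nu_c$. For $\alpha=2-2/d$ this follows by applying the lower bound with a slightly larger $\alpha$.

For example, take $C^2$ boundaries in the plane. If $\nu=3/2$, the optimal rate is $N^{-3/2}\sqrt{\log N}$, while the grid gives $N^{-7/8}$. If $\nu=1/4$, the optimal rate is $(\log N/N)^{1/3}$, while the grid gives $N^{-1/4}$.

## 5. Discussion

Several questions remain open.

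(a) We have not determined the sharp constants, or the subpolynomial factor at $\nu=\nu_c$.

(b) Our designs are fixed in advance and our observations are exact. Sequential sampling and measurement error both change the problem.

(c) The least favorable sets in our proofs are regions below a graph that crosses the whole cube. We do not prove lower bounds for classes restricted to sets in the interior of $\mathcal D$.

## Appendix A. Proofs

By scaling we take $\sigma=1$ throughout the appendices.

### A.1 Proofs for Section 3

**Proof of Theorem 3.1.** The tests are invariant under shifts and scalings of the data. We may therefore take $\mu_0=0$ and replace $X$ by $n^\nu X$, whose jump is $\tilde b=n^\nu b$.

By Lemma B.2 and Chebyshev's inequality, $\hat v\ge c$ with probability tending to one under the null. Under any alternative in $\mathcal A_0$, one segment lies inside $A$, so $\hat v\le C$ with probability tending to one.

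We will use the following fact.

(∗) A nonconstant $0$–$1$ sequence of length $2p+1$ has a $p$th difference of absolute value at least $1$.

Otherwise all its $p$th differences, being integers, would vanish. It would then be a polynomial of degree less than $p$ taking some value $p+1$ times, and hence constant.

*Line test.* Under the null, the maximum of the $O(n)$ differences is $O(\sqrt{\log n})$ with probability tending to one. The lines form a connected graph that meets both $A$ and its complement. By (∗), under the alternative some difference has mean at least $|\tilde b|$ in absolute value, and its variance is bounded. The test therefore succeeds when $|\tilde b|\ge C\sqrt{\log n}$. As $n\asymp N$, this gives $\rho_N^{\rm line}$.

*Belt test.* There are at most $n^C$ statistics, each Gaussian with bounded variance by Lemma B.2. Under the null their maximum is $O(\sqrt{\log n})$ with probability tending to one.

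If $A\in\mathcal A_\alpha$, some belt of full width in the $y$ direction has its cross-section inside $Q$. Choose $g\in\mathcal H_n$ within distance $2$ of the boundary over that cross-section. Near $g(x)$, the sequence $j\mapsto\nabla_y\mathbf 1_A(x,g(x)+j)$ is, up to a sign that does not depend on $x$, the indicator of one point $j_0$ with $|j_0|\le3$.

Summing by parts $p-1$ times gives $\mathbb E\,E(x,g(x))=\pm\tilde b$, with the same sign for all $x$. The mean of the corresponding statistic thus has absolute value
$$
|\tilde b|\,\ell^{m/2}\ge|\tilde b|\,n^{\kappa/2}\sqrt{\log n}.
$$
The test succeeds when
$$
|b|\ge Cn^{-\nu-\kappa/2}.\tag{A.1}
$$
As $n^{1+\kappa}\asymp N/\log N$, this gives $\rho_N^{\rm belt}$.

*Grid test.* Let $V_B^0$ be $V_B$ computed from the noise alone. By stationarity and Lemma B.2, the boundedly many $V_B^0$ have a common mean of order $n^d$ and variances $O(n^d)$. This controls the false alarm probability when $C_3$ is large.

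If $A\in\mathcal A_0$, both $A$ and its complement contain a member of $\mathcal B$. Join each point of the first member to each point of the second by changing the coordinates in order. There are at least $cn^{2d}$ such paths, and each edge lies on at most $Cn^{d+1}$ of them. So $\mathbf 1_A$ changes along at least $cn^{d-1}$ edges of $\bigcup\mathcal B$.

Each such edge lies in a member of $\mathcal B$. By (∗), for some $B$ the value $S$ of $V_B$ computed from the mean alone is at least $c\tilde b^2n^{d-1}$. For this $B$, the difference $V_B-V_B^0$ is Gaussian with mean $S$ and variance at most $CS$. For a cube $B'\subset A$ we have $V_{B'}=V_{B'}^0$. The test therefore succeeds when $\tilde b^2n^{d-1}\ge Cn^{d/2}$. As $n^d\asymp N$, this gives $\rho_N^{\rm grid}$.

Choosing the constants so that each error probability is at most $\delta/4$ completes the proof. ∎

### A.2 Proofs for Section 4

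We take $\mu_0=0$, place a prior on $A$, and apply Lemma B.1. Primes denote an independent copy drawn from the prior. The variable $U$ is uniform on $[0.45,0.55]$. The constant $\varepsilon_1>0$ is small and fixed, and $\varepsilon>0$ is chosen last.

**Proof of Theorem 4.1 for $\nu\ge1/2$.** Let $A=\{y\le U+\eta\cdot x\}$, where $\eta$ is uniform on $[-\varepsilon_1,\varepsilon_1]^m$ and independent of $U$. Then $A\cap\mathcal D\in\mathcal A_\alpha$.

Fix a small $\varepsilon'>0$ and put $w=\varepsilon'/N$. Let $\phi$ be the convolution of $\mathbf 1_{[0,2]}$ with a fixed smooth probability density rescaled to $[-w,w]$. Since $\nu\ge1/2$,
$$
|\hat\phi(\omega)|^2\le C(1+|\omega|)^{-2}(1+w|\omega|)^{1-2\nu}\le Cw^{1-2\nu}(1+|\omega|)^{-1-2\nu}.
$$
The function $\Phi(x,y)=\phi(U+\eta\cdot x-y)$ equals $\mathbf 1_A$ at every site with probability at least $1-20\varepsilon'$.

Let $\mu=\sum_zg_z\delta_z$ be a signed measure on the design. Assumption 2.1 gives $g^\top\Sigma g\asymp\|\mu\|_{H^{-s}}^2$. By Plancherel's theorem in $U$,
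$$
\mathbb E\,\mu(\Phi)^2\le C\int_{[-\varepsilon_1,\varepsilon_1]^m}\int_{\mathbb R}|\hat\phi(\omega)|^2\,|\hat\mu(-\omega\eta,\omega)|^2\,d\omega\,d\eta\le Cw^{1-2\nu}\|\mu\|_{H^{-s}}^2 .
$$
To see the last inequality on $|\omega|\ge1$, change variables to $(-\omega\eta,\omega)$, which has Jacobian $|\omega|^m$. On $|\omega|\le1$, use the bound $|\hat\mu|\le C\|\mu\|_{H^{-s}}$, which holds on bounded sets because $\mu$ is supported in $\mathcal D$.

Take $b^2=\varepsilon N^{-2\nu}\log N$ and $v=b\,\Sigma^{-1/2}(\Phi(z))_z$. We have shown that $\mathbb E\,vv^\top\preceq C'\varepsilon(\log N/N)I$, where $C'$ depends on $\varepsilon'$. Hence
$$
\mathbb E|v|^2\le C'\varepsilon\log N,\qquad \mathbb E\langle v,v'\rangle^2\le (C'\varepsilon\log N)^2/N .
$$
Let $\mathcal E$ be the event that $\Phi=\mathbf 1_A$ on the design and $|v|^2\le\sqrt\varepsilon\log N$. Then $\mathbb P(\mathcal E^c)\le20\varepsilon'+C'\sqrt\varepsilon$. For small $\varepsilon$,
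$$
\mathbb E\big[e^{\langle v,v'\rangle}\mathbf 1_{\mathcal E}\mathbf 1_{\mathcal E'}\big]\le1+N^{\sqrt\varepsilon}\,\mathbb E|\langle v,v'\rangle|=1+o(1).
$$
Choose $\varepsilon'$ and then $\varepsilon$ small, and apply Lemma B.1. ∎

**Proof of Theorem 4.1 for $\nu<1/2$.** Assume first that $\nu\ne\nu_c$.

*Step 1: the prior.* Write $\alpha_c=2-2/d$. If $\alpha>\alpha_c$, fix $\gamma\in(\alpha_c,\alpha)$. Otherwise put $\gamma=\alpha$, which lies in $(1,2)$. Let $A=\{y\le h(x)\}$, where $h$ is the random function of Appendix C with $a_0=\varepsilon_12^{-(\alpha-\gamma)J}$. The integer $J$ is chosen below.

If $\gamma<\alpha$, then $\|h_j\|_{C^\alpha}\le C\varepsilon_12^{-(\alpha-\gamma)(J-j)}$, and these bounds are summable. If $\gamma=\alpha$, then
$$
|\nabla h(x)-\nabla h(\tilde x)|\le C\sum_j\tau_j\min(1,2^j|x-\tilde x|)\le C\varepsilon_1|x-\tilde x|^{\alpha-1}.
$$
In both cases $\|h-U\|_{C^\alpha}\le C\varepsilon_1$, so $A\cap\mathcal D\in\mathcal A_\alpha$. Almost surely no site lies on the boundary.

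Put $u=1+\kappa$, and define
$$
(\bar a,\mathcal L,\rho)=\begin{cases}\big((\log N/N)^{1/u},\ \log N,\ \rho_N^{\rm belt}\big),&\nu>\nu_c,\\ \big(N^{-1/d},\ 1,\ \rho_N^{\rm grid}\big),&\nu<\nu_c .\end{cases}
$$
Take $b^2=\varepsilon\rho^2$.

*Step 2: separating the resolutions.* By Lemma B.4, it suffices to bound a truncated exponential moment of $C_*b^2\sum_aa^{-2\nu}F_a$. Since $h$ is Lipschitz, $|F_a|\le Ca^{-m}$. The resolutions $a>a_0$ therefore contribute at most $Cb^2a_0^{-2\nu-m}$. Steps 3 and 4 check that this is at most $C\varepsilon$.

For dyadic $a\le a_0$, let $\Theta_a=\max(a/\bar a,\bar a/a)$. Choose probability weights $p_a\asymp\Theta_a^{-\zeta}$, where $\zeta>0$ is a small constant. Put
$$
t_a=C_*b^2a^{-2\nu}/p_a\asymp\varepsilon\rho^2a^{-2\nu}\Theta_a^\zeta .
$$
By convexity, $\exp(\sum p_at_aF_a)\le\sum p_ae^{t_aF_a}$. It is therefore enough to find events $\mathcal E_a$, depending on the first surface only, such that
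$$
\sum_a\mathbb P(\mathcal E_a^c)\le C\sqrt\varepsilon,\qquad\sup_a\mathbb E[e^{t_aF_a}\mathbf 1_{\mathcal E_a}]\le1+C\varepsilon+o(1).\tag{A.2}
$$

Each resolution is handled in one of three ways.

- *Full averaging.* When (C.4) gives $\mathbb Ee^{t_aF_a}\le e^{C\varepsilon}$, no truncation is needed.
- *No averaging.* We bound $t_a|F_a|$ by $Ct_a$ times the number of centers within vertical distance $Ca$ of both surfaces. We set $w_a=a$.
- *Partial averaging.* We apply (C.3) at some level $k$, and set $w_a=a_k$.

In the last two cases, the resulting exponent $Z_a$ is a multiple of the number of centers lying in two independent random bands of width $Cw_a$. Let $Z_a^*\ge Z_a$ be the same multiple of the number in the first band alone.

There are at most $CN$ centers. Because of the shift $U$, each lies in a band with probability at most $Cw_a$. Thus $\mathbb EZ_a^*\le\mathcal M_a$ and $\mathbb EZ_a\le Cw_a\mathcal M_a$, where, respectively,
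$$
\mathcal M_a=Ct_aNa\qquad\text{or}\qquad\mathcal M_a=C\big[t_a(a/a_k)^{2R}+t_a^2(a/a_k)^2\tau_k^{-m}\big]Na_k.\tag{A.3}
$$
Let $\mathcal E_a=\{Z_a^*\le\sqrt\varepsilon\,\mathcal L\}$. Under partial averaging this event belongs to $\mathcal F_k$. In both cases,
$$
\mathbb P(\mathcal E_a^c)\le\frac{\mathcal M_a}{\sqrt\varepsilon\,\mathcal L},\qquad\mathbb E[e^{t_aF_a}\mathbf 1_{\mathcal E_a}]\le1+Ce^{\sqrt\varepsilon\mathcal L}\,w_a\mathcal M_a .
$$

We will show that, for some $c>0$ independent of $\varepsilon$,
$$
\mathcal M_a\le C\varepsilon\mathcal L\,\Theta_a^{-c},\qquad\text{and, if }\nu>\nu_c,\quad w_a\le \bar a\,\Theta_a^{C}.\tag{A.4}
$$
If $\mathcal L=1$, this gives (A.2) at once. If $\mathcal L=\log N$, then $w_a\le1$ and (A.4) give $w_a\Theta_a^{-c}\le\bar a^{c'}$ for some $c'>0$. So (A.2) holds for small $\varepsilon$ in this case too.

*Step 3: the case $\alpha>\alpha_c$.* Here $\nu_c<0$, and $\theta<1$ in Proposition C.1. Let $J$ be the least integer with $a_J=\varepsilon_12^{-\alpha J}\le\bar a$. Then $\tau_J^{-m}\asymp\bar a^{-\kappa}$. Since $\rho^2=\bar a^{2\nu+\kappa}$,
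$$
b^2a_0^{-2\nu-m}\le b^2a_J^{-2\nu}\tau_J^{-m}\le C\varepsilon .
$$
For $a\ge\bar a$, the parameter $\beta$ of Proposition C.1 is at most $t_a\tau_J^{-m}\le C\varepsilon\Theta_a^{\zeta-2\nu}$. So full averaging applies. For $a<\bar a$ we use no averaging. As $N\bar a^u=\log N$,
$$
\mathcal M_a\le C\varepsilon(\log N)\,\Theta_a^{-(1-2\nu-\zeta)} .
$$
This proves (A.4).

*Step 4: the case $\alpha\le\alpha_c$.* Now $a_0$ is a constant, so $b^2a_0^{-2\nu-m}\le C\varepsilon$. Also $\tau_j^{-m}\asymp a_j^{-\kappa}$ for every $j$.

If $\alpha<\alpha_c$, put $q=d-2u>0$, so that $\theta=2^{\alpha q}$. If $\alpha=\alpha_c$, then $\theta=1$ and $\nu_c<0$, and we let $q$ be a small positive constant. Either way,
$$
\sum_{i=0}^{j-k}\theta^i\le C(a_k/a_j)^q.
$$
Define
$$
B_a=\rho^2a^{-2\nu-\kappa}\Theta_a^\zeta,\qquad W_a=aB_a^{-2/q},\qquad\chi=2+2u/q.
$$
Take $J$ so large that $a_J\le a$ whenever $B_a\le1$. For these resolutions $\beta\asymp\varepsilon B_a$. There are three cases.

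- If $B_a>1$, use no averaging. Then $\mathcal M_a\le C\varepsilon B_aNa^u$.
- If $B_a\le1$ and $W_a\ge a_0$, then $\beta^2\sum_{i\le j}\theta^i\le C\varepsilon^2$, and full averaging applies.
- Otherwise $a\le W_a<a_0$. Use partial averaging at the least $k$ with $a_k\le W_a$. Then $a/a_k\asymp B_a^{2/q}$, so (C.2) holds. By (A.3),
$$
\mathcal M_a\le C\big[\beta(a/a_k)^{2R-1}+\beta^2(a/a_k)^u\big]Na^u\le C\varepsilon B_a^\chi Na^u .
$$

Whenever truncation is used, we therefore have
$$
\mathcal M_a\le C\varepsilon Na^u\min(B_a,B_a^\chi).\tag{A.5}
$$
If $\alpha<\alpha_c$, direct calculation gives
$$
q\,[\chi(2\nu+\kappa)-u]=4(d-u)(\nu-\nu_c).
$$
If $\alpha=\alpha_c$, the bracket is positive for small $q$. In both cases the bracket has the sign of $\nu-\nu_c$.

Suppose $\nu>\nu_c$. Then $B_a=(\bar a/a)^{2\nu+\kappa}\Theta_a^\zeta$, and (A.5) gives
$$
\mathcal M_a\le C\varepsilon\log N\times\begin{cases}\Theta_a^{-(1-2\nu-\zeta)},&a\le\bar a,\\ \Theta_a^{\,u-\chi(2\nu+\kappa-\zeta)},&a\ge\bar a.\end{cases}
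$$
Both exponents are negative for small $\zeta$. The bound on $w_a$ in (A.4) follows from the formula for $W_a$.

Suppose $\nu<\nu_c$. Then $B_a=\bar a^{q/2}(\bar a/a)^{2\nu+\kappa}\Theta_a^\zeta$. For $a\ge\bar a$ we have $B_a\le1$ and $W_a\ge1$, so full averaging applies. For $a<\bar a$, use (A.5) and $N\bar a^{2u+q}=1$ to get
$$
\mathcal M_a\le C\varepsilon\,\Theta_a^{\chi(2\nu+\kappa+\zeta)-u}.
$$
The exponent is again negative for small $\zeta$. This proves (A.4), and hence the theorem for $\nu\ne\nu_c$.

Finally let $\nu=\nu_c$. Apply the result with $\alpha'>\alpha$ close to $\alpha$, for which the critical smoothness is strictly smaller than $\nu$. The prior for $\alpha'$ is supported on $\mathcal A_\alpha$ when $\varepsilon_1$ is small. The exponent of $\rho_N^{\rm belt}$ is continuous in $\alpha$, which gives the claim. ∎

**Proof of Theorem 4.2.** The grid contains $\mathcal T(n,\ell)$. The upper bound thus follows from (A.1) and the grid test.

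For the lower bound, use the last part of Lemma B.4 with a dyadic $\bar a\asymp1/n$. Only resolutions $a\ge\bar a$ occur. Keep the prior and weights of Steps 1 and 2, now with $\rho=\tilde\rho_N$.

If $\alpha>\alpha_c$, then $\rho^2\asymp\bar a^{2\nu+\kappa}$, and Step 3 shows that full averaging applies to all $a\ge\bar a$. If $\alpha<\alpha_c$, then $\rho^2\asymp\bar a^{2\nu+\kappa+q/2}$. In the notation of Step 4, this gives $\beta^2\sum_{i\le j}\theta^i\le C\varepsilon^2B_a^2a^{-q}\le C\varepsilon^2$ for all $a\ge\bar a$, so full averaging applies again.

These calculations need only $\zeta<2\nu$, and not $\nu<1/2$. The second moment is at most $e^{C\varepsilon}$, and Lemma B.1 applies. ∎

## Appendix B. Auxiliary results

**Lemma B.1.** Consider testing $\mathcal N(0,I)$ against $\mathcal N(v,I)$, where $v\in\ell^2$ is drawn from a prior. Suppose an event $\mathcal E$ has prior probability at least $1-\epsilon$, where $\epsilon\le1/2$, and
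$$
\mathbb E[e^{\langle v,v'\rangle}\mathbf 1_{\mathcal E}\mathbf 1_{\mathcal E'}]\le1+\epsilon.
$$
Then the two error probabilities of any test, averaged over the prior, sum to at least $1-C\sqrt\epsilon$.

*Proof.* Condition the prior on $\mathcal E$. The chi-square divergence of the resulting mixture from the null is at most $(1+\epsilon)(1-\epsilon)^{-2}-1$, and its square root bounds the total variation distance. Removing the conditioning changes that distance by at most $\epsilon$. ∎

**Lemma B.2.** The lattice field $\tilde G(z)=n^\nu G(z/n)$ has covariance operator $\succeq cI$. Each $\nabla_i^p\tilde G$ has variance at least $c$ and covariance operator $\preceq CI$. The constants depend only on $d$, $M$ and $p$.

*Proof.* The spectral density of $\tilde G$ at $\omega\in[-\pi,\pi]^d$ is comparable to
$$
\sum_{j\in\mathbb Z^d}(n^{-2}+|\omega+2\pi j|^2)^{-s}.
$$
It therefore lies between $c$ and $C|\omega|^{-2s}$. Differencing multiplies it by $|2\sin(\omega_i/2)|^{2p}$, and $p>s$. ∎

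**Lemma B.3.** Let $\ell=\lceil n^{1-1/\alpha}(\log n)^{1/m}\rceil$. There is a family $\mathcal H_n$ of at most $n^C$ integer-valued functions on a lattice cube of side $\ell$ with the following property. For every $f$ as in Definition 2.1, the restriction of $nf(\cdot/n)$ to any such cube in $nQ$ is within uniform distance $2$ of a member of $\mathcal H_n$.

*Proof.* Rescale the cube to $[0,1]^m$ and subtract the Taylor polynomial at a corner. Its coefficients are $O(n)$, so $n^C$ polynomials suffice to approximate it within $1/2$. The remainder has $C^\alpha$ norm at most $Cn(\ell/n)^\alpha\le C(\log n)^{\alpha/m}$.

The unit ball of $C^\alpha([0,1]^m)$ has a uniform $\epsilon$-net of cardinality at most $\exp(C\epsilon^{-m/\alpha})$ [12]. So $n^C$ functions suffice to approximate the remainder within $1/2$. Add the two approximations and round. ∎

**Lemma B.4.** Consider sets $A=\{y\le h(x)\}\subset\mathbb R^d$, with $h$ continuous, whose boundaries contain no site. For any design, the data can be generated from an experiment $\mathcal N(v,I)$ by a randomization that does not depend on $(A,b)$. In this experiment $v=0$ under the null, and
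$$
\langle v,v'\rangle=O(b^2)+C_*b^2\sum_{a=1,\frac12,\frac14,\dots}a^{-2\nu}F_a,\qquad F_a=\sum_{\lambda\in\Lambda_a}\mu_\lambda(A)\mu_\lambda(A').
$$
Each $(\mu_\lambda)_{\lambda\in\Lambda_a}$ is an $a$-system (Definition C.1) with at most $CN$ members.

For the regular grid and dyadic $\bar a\asymp1/n$, the same holds with the sum restricted to $a\ge\bar a$.

*Proof.* Take an orthonormal basis $(\psi_\lambda)$ of $L^2(\mathbb R^d)$ made of compactly supported scaling functions at resolution $1$ and wavelets at dyadic resolutions $a_\lambda\le1$. Let its smoothness exceed $\max(s,d+2)$. We use three standard facts [14, Chapters 2 and 3]:

- The wavelets annihilate polynomials of degree less than $d+2$.
- The multiresolution projection kernels reproduce these polynomials.
- One has $\sum_\lambda a_\lambda^{2s}|\mu(\psi_\lambda)|^2\asymp\|\mu\|_{H^{-s}}^2$.

Applied to measures on the design, the third fact gives $\Sigma\succeq c\sum_\lambda a_\lambda^{2s}\psi_\lambda\psi_\lambda^\top$, where each $\psi_\lambda$ is evaluated at the sites. Keep only the functions whose support contains a site. There are at most $CN$ at each resolution. Suppose we observe
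$$
Y_\lambda=b\langle\mathbf 1_A,\psi_\lambda\rangle+\sqrt c\,a_\lambda^sZ_\lambda,
$$
with $Z_\lambda$ independent standard normal variables.

The function $\mathbf 1_A$ is constant near each site. Its expansion there is thus a finite sum equal to its value. Hence $\sum_\lambda Y_\lambda\psi_\lambda$, plus an independent Gaussian vector with the remaining covariance, has the law of the data.

Set $d\mu_\lambda=a_\lambda^{-d/2}\psi_\lambda\,dz$, and take as its center a site in its support. This gives the stated formula with $C_*=1/c$. The boundedly many scaling functions contribute $O(b^2)$.

On the grid, Lemma B.2 also gives $\Sigma\succeq cn^{-2\nu}I$. Averaging the two bounds,
$$
\Sigma\succeq c\Big(\bar a^{2\nu}I+\sum_{a_\lambda\ge\bar a}a_\lambda^{2s}\psi_\lambda\psi_\lambda^\top\Big).
$$
Let $\Pi$ be the kernel of the projection onto the resolutions $a\ge\bar a$, and put $\mu_z=\delta_z-\Pi(z,\tilde z)\,d\tilde z$. Replace all finer observations by $b\mu_z(A)+\sqrt c\,\bar a^\nu Z_z$, one for each site. The measures $\mu_z$ form an $\bar a$-system, which we add to $\Lambda_{\bar a}$. ∎

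**Lemma B.5.** Let $(\mathcal G_i)_{i\ge k}$ be a filtration, and let $S=\sum_i\sum_P\Delta_{i,P}$ be a finite sum. Suppose that:

- each $\Delta_{i,P}$ is $\mathcal G_{i+1}$-measurable, is centered given $\mathcal G_i$, and is bounded by $1/(2n_0)$;
- for each $i$, these variables split into $n_0$ classes, each consisting of variables that are independent given $\mathcal G_i$.

Then
$$
\mathbb E[e^S\mid\mathcal G_k]\le\mathbb E[e^V\mid\mathcal G_k]^{1/2},\qquad V=4n_0\sum_{i,P}\mathbb E[\Delta_{i,P}^2\mid\mathcal G_i].
$$

*Proof.* Use Hölder's inequality across the classes, and $e^x\le1+x+x^2$ for $|x|\le1$. This gives
$$
\mathbb E\big[e^{2\sum_P\Delta_{i,P}}\mid\mathcal G_i\big]\le\exp\Big(4n_0\sum_P\mathbb E[\Delta_{i,P}^2\mid\mathcal G_i]\Big).
$$
Iterating, $\mathbb E[e^{2S-V}\mid\mathcal G_k]\le1$. The Cauchy–Schwarz inequality finishes the proof. ∎

## Appendix C. The overlap of two random hypersurfaces

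Fix $\gamma>1$, and put $R=d+2$ and $\varepsilon_0=2^{-1-\gamma R}$.

We first build a bounded stationary field with finite range dependence. Take a homogeneous Poisson process in $\mathbb R^m$. Give each point $v$ a mark $(\xi_v,\eta_v)\in\mathbb R\times\mathbb R^m$. All coordinates of all marks are independent, with a fixed smooth density supported in $[-1,1]$.

*Retain* $v$ if $v+[-1,1]^m$ contains at most $n_1$ points. Choose the intensity, and then $n_1$, so large that a unit cube has no retained point with probability at most $\varepsilon_0$. Let $\psi$ be smooth, equal to $1$ on $[-2,2]^m$ and supported in $[-3,3]^m$. Set
$$
Y(x)=\sum_{v\ \rm retained}\psi(x-v)\big(\xi_v+\eta_v\cdot(x-v)\big).
$$
A unit cube contains at most $n_1$ retained points, so $Y$ and each of its derivatives are bounded by constants. The field is stationary. Its restrictions to sets at mutual sup-norm distance more than $8$ are independent.

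Let $Y_0,\dots,Y_J$ be independent copies of $Y$, independent of $U$. For a sufficiently small $a_0>0$, define
$$
a_j=a_02^{-\gamma j},\quad\tau_j=2^ja_j,\quad h_j(x)=a_jY_j(2^jx),\quad H_k=U+\sum_{j<k}h_j,\quad h=H_{J+1}.
$$
Thus level $j$ randomizes heights at scale $a_j$ and slopes at scale $\tau_j$. Since $\sum_j\tau_j\le C$, for derivatives $\partial^i$ of order $i\ge1$ we have
$$
|h-H_k|\le Ca_k,\qquad|\partial^iH_k|\le C_i\,2^{k(i-1)}.\tag{C.1}
$$
Let $A=\{y\le h(x)\}$, and let $A'$ be an independent copy. Let $\mathcal F_k$ be generated by $U$, $U'$ and the marked Poisson processes of levels $j<k$ in both copies. Constants in this appendix do not depend on $a_0$ or $J$.

**Definition C.1.** An *$a$-system* is a finite family of signed measures $\mu_\lambda$, with centers $(x_\lambda,y_\lambda)\in\mathcal D$, such that:

- each $\mu_\lambda$ has total variation at most $C$ and is supported within distance $Ca$ of its center;
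- each $\mu_\lambda$ annihilates polynomials of degree less than $R$;
- every cube of side $a$ contains at most $C$ centers, counted with multiplicity.

Fix an $a$-system with $a_J\le a\le a_0$. Let $j$ be the least index with $a_j\le a$, so that $a\asymp a_j$. Write
$$
c_\lambda[f]=\mu_\lambda\{y\le f(x)\},\qquad c_\lambda=c_\lambda[h],\qquad F=\sum_\lambda c_\lambda c'_\lambda .
$$
We have $|c_\lambda|\le C$, and $c_\lambda=0$ unless $|y_\lambda-h(x_\lambda)|\le Ca$.

Let $I_\lambda^k$ be the indicator of the event $|y_\lambda-H_k(x_\lambda)|\le C_0a_k$. For a large constant $C_0$, we have $c_\lambda=c_\lambda I^j_\lambda$ and $I_\lambda^{k+1}\le I_\lambda^k$. Let $\mathcal N_k=\sum_\lambda I_\lambda^kI_\lambda'^{\,k}$, and let $\mathcal N_k(P)$ be the same sum restricted to $x_\lambda\in P$.

**Proposition C.1.** Let $t\ge0$ and $0\le k\le j$. Put $\beta=t\tau_j^{-m}$ and $\theta=2^{2m-\gamma d}$. There is $c_0>0$ such that, if
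$$
\beta^2\sum_{i=0}^{j-k}\theta^i\le c_0,\tag{C.2}
$$
then
$$
\mathbb E[e^{tF}\mid\mathcal F_k]\le\exp\Big\{C\big[t(a/a_k)^{2R}+t^2(a/a_k)^2\tau_k^{-m}\big]\mathcal N_k\Big\}.\tag{C.3}
$$
In particular, if (C.2) holds with $k=0$, then
$$
\mathbb Ee^{tF}\le\exp(C\beta+C\beta^2\theta^j).\tag{C.4}
$$

A *cube of level $i$* is a dyadic cube $P\subset\mathbb R^m$ of side $2^{-i}$. Let $P^+$ be the concentric cube with three times the side. Since $a_0$ is small, for $i\le j$ the supports of all $\mu_\lambda$ with $x_\lambda\in P$ lie above $P^+$.

**Lemma C.1.** Let $k\le i\le j$, let $P$ be a cube of level $i$, and let $g_\lambda$ be real numbers. Then

(a) $\mathbb E[I_\lambda^i\mid\mathcal F_k]\le C(a_i/a_k)\,I_\lambda^k$;

(b) $|\mathbb E[c_\lambda\mid\mathcal F_i]|\le C(a/a_i)^R\,I_\lambda^i$;

(c) $\displaystyle\mathbb E\Big[\Big(\sum_{x_\lambda\in P}g_\lambda c_\lambda\Big)^2\,\Big|\,\mathcal F_k\Big]\le C\Big(\frac{a_i}a\Big)^d\frac{a}{a_k\tau_k^m}\sum_{x_\lambda\in P}g_\lambda^2I_\lambda^k$.

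*Proof.* The indicators on the right are measurable with respect to the conditioning, and the corresponding terms on the left vanish with them. So we may ignore them.

Call a level $l\le i$ *active* for $P$ if the level $l$ cube containing $P$, dilated by $2^l$, contains a retained point $v$ of that level. On $P^+$, this point contributes to $h$ exactly the affine function
$$
a_l\big(\xi_v+\eta_v\cdot(2^lx-v)\big).\tag{C.5}
$$
Activity depends only on the positions of the points. Any $n'$ given levels are all inactive with probability at most $\varepsilon_0^{n'}$.

(a) Take $P\ni x_\lambda$. Let $l$ be the first active level in $[k,i)$, with $l=i$ if there is none. Integrating over $\xi_v$ bounds the conditional probability by $Ca_i/a_l$, and this bound is trivial when $l=i$. Now sum against $\varepsilon_0^{l-k}$.

(b) By stationarity, the law of $h(x)-H_i(x)$ does not depend on $x$. Fubini's theorem gives
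$$
\mathbb E[c_\lambda\mid\mathcal F_i]=\mathbb E_S\,c_\lambda[H_i+S],\tag{C.6}
$$
where the random constant $S$ has the law of $\sum_{l\ge i}h_l(0)$.

Let $l$ be the first level in $[i,j)$ that is active for the level $j$ cube containing the origin, with $l=j$ if there is none. If $l<j$, integrate $\mathbf 1\{y\le H_i(x)+S\}$ over $\xi_v$ alone. By (C.1), the resulting function of $(x,y)$ has $R$th derivatives $O(a_l^{-R})$. By Taylor's theorem its $\mu_\lambda$-integral is $O((a/a_l)^R)$. This bound is trivial when $l=j$. Now sum against $\varepsilon_0^{l-i}$.

(c) Let $l$ be the first active level for $P$ in $[k,i)$, with $l=i$ if there is none. It suffices to prove the bound conditionally on $l$, with $a_l\tau_l^m$ in place of $a_k\tau_k^m$. Summing against $\varepsilon_0^{l-k}$ then gives the claim.

If $l=i$, use the Cauchy–Schwarz inequality and
$$
\sum_{x_\lambda\in P}c_\lambda^2\le C(2^{-i}/a)^m=C(a_i/a)^d\,\frac a{a_i\tau_i^m}.
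$$

Now let $l<i$, and write $\tau=\tau_l$. Condition on $U$ and on everything in the levels below $i$, except for one mark $(\xi,\eta)$ as in (C.5). By Schur's test, it is enough to prove that, under this conditioning and for each $\lambda$,
$$
\sum_{x_{\tilde\lambda}\in P}|\mathbb E\,c_\lambda c_{\tilde\lambda}|\le\frac{Ca}{a_l\tau^m}.\tag{C.7}
$$
Group the indices $\tilde\lambda$ into columns, according to the cube of side $a$ containing $x_{\tilde\lambda}$. We show that a column at distance $D$ from $x_\lambda$ contributes at most
$$
C(a/a_l)(1+\tau D/a)^{2-R}.\tag{C.8}
$$
Since $R-2>m$, summing (C.8) over columns gives (C.7).

Only boundedly many coefficients in a column are nonzero, and $\mathbb P(c_\lambda\ne0)\le Ca/a_l$. This proves (C.8) when $\tau D\le C'a$, for any fixed $C'$.

Suppose then that $\tau D>C'a$, with $C'$ large. The supports of $\mu_\lambda$ and $\mu_{\tilde\lambda}$ are at horizontal distance comparable to $D$, and $D\le C2^{-i}$. We can therefore choose $i_0\in[i,J+1]$, with $2^{i_0}\le C/D$, such that all levels from $i_0$ on are independent over the two supports.

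Integrate out these levels using (C.6). It remains to bound the column sum of
$$
\big|\mathbb E_{\xi,\eta}\,c_\lambda[H_{i_0}+S]\;c_{\tilde\lambda}[H_{i_0}+\tilde S]\big|\tag{C.9}
$$
for fixed constants $S$ and $\tilde S$. Here $H_{i_0}$ is the affine function (C.5) plus a fixed function $f$. By (C.1), the derivatives of $f$ of order $i'\ge1$ are $O(D^{1-i'})$.

Both factors in (C.9) can be nonzero only if $y_{\tilde\lambda}$ lies in a fixed interval of length $C\tau D$. So at most $C\tau D/a$ indices in the column contribute.

Fix one of them, and fix $(\tilde x,\tilde y)$ in the support of $\mu_{\tilde\lambda}$. Let $w$ be the value of (C.5) at $\tilde x$. The indicator of $\tilde y\le H_{i_0}(\tilde x)+\tilde S$ depends on the mark only through $w$. The joint density $\varpi(w,\eta)$ is supported in $|\eta|_\infty\le1$, and it and all its $\eta$-derivatives are $O(1/a_l)$.

Hence (C.9) is at most $C\sup_{\tilde x}\int|\mu_\lambda(\Xi_w)|\,dw$, where
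$$
\Xi_w(x,y)=\int\mathbf 1\Big\{\eta\cdot\frac{x-\tilde x}D\ge\frac{y-f(x)-S-w}{\tau D}\Big\}\,\varpi(w,\eta)\,d\eta .
$$
The integral of a smooth compactly supported function over a half-space $\{\eta\cdot e\ge e_0\}$ is smooth in $(e,e_0)$, with bounded derivatives when $|e|\asymp1$. On the ball of radius $Ca$ supporting $\mu_\lambda$, the $R$th derivatives of $\Xi_w$ are therefore $O(a_l^{-1}(\tau D)^{-R})$. Moreover, $\Xi_w$ is constant on this ball unless $w$ lies in an interval of length $C\tau D$.

So (C.9) is at most $C(\tau D/a_l)\,(a/(\tau D))^R$. Multiplying by the number $C\tau D/a$ of indices gives (C.8). ∎

**Proof of Proposition C.1.** We apply Lemma B.5 twice, first to $F$ and then to its quadratic variation.

*Step 1: the martingale of $F$.* Put $\mathcal G_i=\mathcal F_i$ for $i\le j$, and $\mathcal G_{j+1}=\mathcal F_{J+1}$. For a cube $P$ of level $i\in[k,j]$, let
$$
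F_P=\sum_{x_\lambda\in P}c_\lambda c'_\lambda,\qquad\Delta_P=\mathbb E[F_P\mid\mathcal G_{i+1}]-\mathbb E[F_P\mid\mathcal G_i].
$$
Then $F=\mathbb E[F\mid\mathcal F_k]+\sum_P\Delta_P$.

Given $\mathcal G_i$, the variable $\Delta_P$ depends only on the restrictions to $P^+$ of the newly revealed levels. By finite range dependence, the cubes of each level split into a bounded number $n_0$ of classes, as Lemma B.5 requires.

Write $\bar c_\lambda=\mathbb E[c_\lambda\mid\mathcal G_{i+1}]$. By independence of the two copies, $\mathbb E[F_P\mid\mathcal G_{i+1}]=\sum_{x_\lambda\in P}\bar c_\lambda\bar c'_\lambda$. We have $|\bar c_\lambda|\le C(a/a_i)^RI_\lambda^i$, by Lemma C.1(b) for $i<j$ and trivially for $i=j$. Counting centers in a band gives
$$
\mathcal N_i(P)\le C\,2^{-im}a_i/a^d=C(a_i/a)^d\tau_i^{-m}.\tag{C.10}
$$
It follows that $t|\Delta_P|\le C\beta$, which is small by (C.2).

Let $k\le l\le i$. Condition on the second surface, and apply Jensen's inequality and Lemma C.1(c) with $g=\bar c'$. Then average over the second surface using Lemma C.1(a). We obtain
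$$
\begin{aligned}
\mathbb E[\Delta_P^2\mid\mathcal F_l]&\le C\Big(\frac{a_i}a\Big)^d\frac a{a_l\tau_l^m}\Big(\frac a{a_i}\Big)^{2R}\frac{a_i}{a_l}\,\mathcal N_l(P)\\
&\le C\,\frac a{a_i}\Big(\frac a{a_l}\Big)^2\tau_l^{-m}\,\mathcal N_l(P).
\end{aligned}\tag{C.11}
$$
By Lemma B.5,
$$
\mathbb E[e^{tF}\mid\mathcal F_k]\le e^{t\mathbb E[F\mid\mathcal F_k]}\,\mathbb E[e^W\mid\mathcal F_k]^{1/2},\qquad W=4n_0t^2\sum_{i=k}^j\ \sum_{P\text{ of level }i}\mathbb E[\Delta_P^2\mid\mathcal F_i].\tag{C.12}
$$

*Step 2: the martingale of $W$.* For a cube $Q$ of level $l\in[k,j]$, let $W_Q$ be the part of $W$ coming from cubes $P\subseteq Q$. Summing (C.11) over these cubes and then using (C.10) gives
$$
\mathbb E[W_Q\mid\mathcal F_l]\le Ct^2(a/a_l)^2\tau_l^{-m}\mathcal N_l(Q)\le C\beta^2\theta^{j-l}.\tag{C.13}
$$

For $l<j$, let $V_Q$ be the sum of $\mathbb E[W_{\tilde Q}\mid\mathcal F_{l+1}]$ over the $2^m$ children $\tilde Q$ of $Q$. By (C.13), $0\le V_Q\le\epsilon_l$, where $\epsilon_l=C\beta^2\theta^{j-l}$. Since $W$ is $\mathcal F_j$-measurable,
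$$
W-\mathbb E[W\mid\mathcal F_k]=\sum_{l=k}^{j-1}\ \sum_{Q\text{ of level }l}\big(V_Q-\mathbb E[V_Q\mid\mathcal F_l]\big).
$$
Given $\mathcal F_l$, the variable $V_Q$ depends only on $h_l$ and $h'_l$ restricted to $Q^+$. So Lemma B.5 applies again. Because all terms of $W$ are nonnegative,
$$
\sum_{Q\text{ of level }l}\mathbb E[V_Q^2\mid\mathcal F_l]\le\epsilon_l\,\mathbb E[W\mid\mathcal F_l].
$$
By (C.2) we may assume $4n_0\sum_l\epsilon_l\le1$. Lemma B.5 and Jensen's inequality then yield
$$
\begin{aligned}
\mathbb E[e^W\mid\mathcal F_k]&\le e^{\mathbb E[W\mid\mathcal F_k]}\;\mathbb E\Big[\exp\Big(4n_0\sum_l\epsilon_l\,\mathbb E[W\mid\mathcal F_l]\Big)\,\Big|\,\mathcal F_k\Big]^{1/2}\\
&\le e^{\mathbb E[W\mid\mathcal F_k]}\;\mathbb E[e^W\mid\mathcal F_k]^{1/2}.
\end{aligned}
$$
As $W$ is bounded, it follows that $\mathbb E[e^W\mid\mathcal F_k]\le e^{2\mathbb E[W\mid\mathcal F_k]}$.

*Step 3: conclusion.* Insert this bound in (C.12). Lemma C.1(b) gives $\mathbb E[F\mid\mathcal F_k]\le C(a/a_k)^{2R}\mathcal N_k$. The first inequality in (C.13), summed over the cubes of level $k$, bounds $\mathbb E[W\mid\mathcal F_k]$. Together these prove (C.3).

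For $k=0$, substitute $\mathcal N_0\le Ca_0a^{-d}$ and $\tau_0=a_0$ into (C.3). The two terms in the exponent become at most $C\beta\,2^{j(m-\gamma(2R-1))}\le C\beta$ and $C\beta^2\theta^j$. This proves (C.4). ∎

## References

1. E. Arias-Castro, E. J. Candès and A. Durand. Detection of an anomalous cluster in a network. *Ann. Statist.* 39 (2011), 278–304.
2. E. Arias-Castro, E. J. Candès, H. Helgason and O. Zeitouni. Searching for a trail of evidence in a maze. *Ann. Statist.* 36 (2008).
3. I. Benjamini, R. Pemantle and Y. Peres. Unpredictable paths and percolation. *Ann. Probab.* 26 (1998).
4. M. Bibinger and M. Sonntag. Testing for jumps in processes with integral fractional part and jump-robust inference on the Hurst exponent. arXiv:2305.01751.
5. S. Chatterjee and O. Zeitouni. Thresholds for detecting an anomalous path from noisy environments. arXiv:1704.05991.
6. N. N. Chentsov. Lévy Brownian motion for several parameters and generalized white noise. *Theory Probab. Appl.* 2 (1957).
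7. E. Gabriel, D. Allard and J.-N. Bacro. Estimating and testing zones of abrupt change for spatial data. *Stat. Comput.* 21 (2011).
8. Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, 2003.
9. J. Istas and G. Lang. Quadratic variations and estimation of the local Hölder index of a Gaussian process. *Ann. Inst. H. Poincaré Probab. Statist.* 33 (1997).
10. H. Keshavarz, C. Scott and X. Nguyen. Optimal change point detection in Gaussian processes. arXiv:1506.01338.
11. R. Z. Khasminskii. On positive solutions of the equation $\mathfrak Au+Vu=0$. *Theory Probab. Appl.* 4 (1959).
12. A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14 (1959).
13. A. P. Korostelev and A. B. Tsybakov. *Minimax Theory of Image Reconstruction.* Springer, 1993.
14. Y. Meyer. *Wavelets and Operators.* Cambridge University Press, 1992.
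15. A. Tiepner and L. Trottner. Multivariate change estimation for a stochastic heat equation from local measurements. arXiv:2409.15059.
16. R. Webster. Automatic soil-boundary location from transect data. *Math. Geol.* 5 (1973).
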